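\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rint}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Polynomial Rates for Linearized Bregman Iterations up to the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearized Bregman iterations (LBreI) select a structured solution of an underdetermined problem. For convex losses satisfying a Lipschitz-like convexity condition, Zhang, Zhang and Yang proved that the iterates tend either to the regularized solution or to an unidentified boundary point. Their theorem gives no rate, and its continuity assumption on the Bregman distance fails on curved domains such as the semidefinite cone. We prove convergence to the regularized solution at a polynomial rate, wherever that solution lies. The result covers convex semialgebraic problems and, more generally, problems definable in a polynomially bounded o-minimal structure. The kernel is assumed H\"older continuous and uniformly convex of power type on bounded sets, and no source condition is imposed. With early stopping, the rate persists under noise. Examples with $2\times2$ matrices show that the rate exponent can be as small as a multiple of the square of the error bound exponent. They also show that the limit can be wrong in every o-minimal structure that is not polynomially bounded.
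\end{abstract}

\section{Introduction}
Suppose that a signal, an image or a positive semidefinite matrix $x_o$ is observed only through data $b\simeq Ax_o$, with far fewer measurements than unknowns. Many points then explain the data equally well, and an iterative method has to choose among them. Which point does it choose, and how soon does it get there?

In Bregman iterative regularization \cite{Osher}, the misfit is measured by a loss $E$, while prior knowledge enters through the Bregman distance of a convex regularizer $R$. We study both questions for the linearized version of this method. Our main interest is in solutions on the boundary of the admissible set, since this is where sparse nonnegative vectors and low-rank semidefinite matrices lie.

\subsection{Linearized Bregman iterations}
For a relative function $h$, a stepsize $\delta>0$ and a weight $\mu>0$, the iteration reads
\begin{equation}\label{LBI}
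x^{k+1}=\argmin_x\Big\{\langle\nabla E(x^k),x-x^k\rangle+\frac1\delta D_h(x,x^k)+\mu D_R^{p^k}(x,x^k)\Big\},\qquad p^k\in\partial R(x^k).
\end{equation}
The original LBreI \cite{YOGD} has $h=\frac12\|\cdot\|^2$. For least squares, Cai, Osher and Shen \cite{COS} showed that its limit minimizes $\mu R+\frac1\delta h$ subject to $Ax=b$, and Lai and Yin \cite{LY} obtained a linear rate for $R=\|\cdot\|_1$. Zhang, Zhang and Yang \cite{ZZY} proposed the general form \eqref{LBI} in order to use the Lipschitz-like convexity condition of \cite{BBT,LFN}. Their main result for convex losses is the following.

\begin{theorem}[{\cite[Theorem 4.1]{ZZY}}]\label{old}
Let $E(x)=\ell(Ax)$ be convex, with $A$ surjective and $\|u-\hat u\|\le\psi(\ell(u)-\ell(\hat u))$, where $\hat u$ minimizes $\ell$ and $\psi(t)\to0$ as $t\to0$. Let $\dom h$ be closed, let $R$ have locally bounded subgradients, and suppose that
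\begin{equation}\label{B}
z^j\in\rint\dom h,\quad z^j\to z\quad\Longrightarrow\quad D_h(z,z^j)\to0 .
\end{equation}
Under the other standing assumptions of \cite{ZZY}, and with zero initial dual variable, $\{x^k\}$ converges. Its limit is a boundary point of $\dom h$, or else it minimizes $\mu R+\frac1\delta h$ among the minimizers of $E$ on $\dom h$.
\end{theorem}

Dai, Deng and Zhang \cite{DDZ} later identified the limit and derived rates when $\nabla E$ is Lipschitz continuous and $\mu R+\frac1\delta h$ is strongly convex and finite everywhere, so that there is no boundary. For $R=0$, the limit is studied as the implicit bias of mirror descent \cite{GLSS}. Least squares is treated in \cite{MP} for the Shannon entropy and in \cite{WR} for the von Neumann entropy. For least squares, LBreI is also a gradient method on the dual problem \cite{Yin}, which yields rates under source conditions \cite{Jin}. That interpretation is lost for other losses.

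\subsection{Beyond polyhedral domains}
Condition \eqref{B} is restrictive. For a Legendre function that is continuous on its compact domain, Pauwels \cite{Pauwels} proved that it holds exactly when the domain is a polytope, and he noted that other domains call for different arguments. The rates in \cite{AIMM} rest on a quantitative form of \eqref{B}. The recent convergence theorems of Chen and So \cite{CS} and of Chen, Fan and So \cite{CFS} allow boundary limits and nonconvex objectives, but they concern separable kernels.

The obstacle is that the dual variables may be unbounded. In Euclidean geometry, a H\"older error bound gives a rate for the iterates \cite{BNPS}. Here it gives a rate for the distance to the solution set, but that distance does not control the Bregman distance, and the iterates may drift along the solution set.

We measure the dual variables against the sublevel sets of the objective instead. We show that small pieces of these sets contract at a uniform rate in all directions transversal to the solution set. Each time the iteration count is multiplied by a fixed number, an averaged Bregman distance therefore drops by a fixed factor at some solution. This solution changes with time, and a volume argument turns the scattered decreases into a rate.

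\subsection{Contribution and organization}
Our results improve Theorem \ref{old} in the following ways.
\begin{itemize}
\item For convex problems definable in a polynomially bounded o-minimal structure, the iterates converge at a rate $O(k^{-\gamma})$ and the values at a rate $O(k^{-1-\gamma})$, for some $\gamma>0$. For losses $\ell(Ax)$ with a unique optimal value of $Ax$, the limit is the regularized solution, also on the boundary. We need neither \eqref{B}, nor surjectivity of $A$, nor bounded subgradients. This is our main result, Theorem \ref{main}. To our knowledge, the rate is new even for the NoLips algorithm of \cite{BBT}. Theorem \ref{noise} extends it to noisy data.
\item On polyhedral domains, an error bound with exponent $\theta$ gives an explicit rate exponent of order $\theta$, without definability (Theorem \ref{poly}). On the semidefinite cone, the rate exponent can be $O(\theta^2)$ (Theorem \ref{lower}).
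\item The polynomially bounded structures are exactly the o-minimal structures in which LBreI always finds the regularized solution (Corollary \ref{dich}).
\end{itemize}

Section \ref{se2} collects the tools and Section \ref{se3} describes the algorithm. Section \ref{se4} proves the upper and lower bounds. Section \ref{se5} applies them to inverse problems, and Section \ref{se6} lists what remains open. A standard fact on matrix products is proved in the Appendix.

\section{Preliminaries}\label{se2}
Let $\EE$ be a finite dimensional Euclidean space. We follow \cite{Rock} for convex analysis. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{The Bregman distances}
For a proper convex function $g$ and $y\in\partial g(z)$, put
$$D_g^y(x,z):=g(x)-g(z)-\langle y,x-z\rangle\ge0 .$$
We omit $y$ when it is a gradient. A proper lower semicontinuous (lsc) convex function $h$ is \emph{Legendre} if it is essentially smooth, and strictly convex on $\rint\dom h$. In that case $\dom\partial h=\rint\dom h$. Its \emph{symmetry coefficient} \cite{BBT} is the largest $\alpha(h)\in[0,1]$ such that $D_h(x,z)\ge\alpha(h)D_h(z,x)$ for all $x,z\in\rint\dom h$. A function $g$ is \emph{supercoercive} if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

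\subsection{The Lipschitz-like convexity condition}
Let $h$ be Legendre. Let $E$ be convex, finite on $\dom h$ and differentiable on $\rint\dom h$. Following \cite{BBT}, we say that (\textbf{LC}) holds with constant $L>0$ if $Lh-E$ is convex on $\rint\dom h$. The gradient inequalities for $E$ and $Lh-E$ then give
\begin{equation}\label{LC}
\langle\nabla E(z),x-z'\rangle\le E(x)-E(z')+LD_h(z',z),\qquad x\in\dom h,\quad z,z'\in\rint\dom h .
\end{equation}

\subsection{Definable functions}
An \emph{o-minimal structure} is a family of subsets of the spaces $\RR^n$, called \emph{definable} sets. It contains the semialgebraic sets and is stable under Boolean operations, products and projections, and its members in $\RR$ are finite unions of points and intervals. A function is definable if its graph is. Anything described by a first-order formula in definable objects is again definable.

The structure is \emph{polynomially bounded} if every definable $\varphi:\RR\to\RR$ satisfies $|\varphi(t)|\le t^a$ for some $a$ and all large $t$. The semialgebraic sets and the globally subanalytic sets form two such structures. We use the following facts from \cite{DM}; the last one is due to Miller \cite{Miller}.
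\begin{itemize}
\item[(D1)] A definable family of nonempty sets has a definable selection.
\item[(D2)] A bounded definable function on $(0,1]$ has a limit at $0$.
\item[(D3)] In a polynomially bounded structure, let $e\ge0$ be definable and continuous on a compact set $K$, with nonempty zero set $Z$. Then $\dist(x,Z)\le Ce(x)^\theta$ on $K$ for some $\theta\in(0,1]$.
\item[(D4)] If the structure is not polynomially bounded, then the exponential function is definable.
\end{itemize}

\section{The algorithmic framework}\label{se3}
Let $h$ be Legendre, let $R$ be proper lsc convex, and let $E$ be differentiable on $\rint\dom h$. Set $\cC:=\dom h\cap\dom R$. Fix $\delta>0$ and $\mu,\beta\ge0$ with $\mu+\beta>0$. Starting from $x^0\in\rint\dom h$ and $p^0\in\partial R(x^0)$, we run the framework of \cite{ZZY} with constant parameters:
\begin{subequations}\label{alg}
\begin{align}
x^{k+1}&=\argmin_{x\in\cC}\Big\{\langle\nabla E(x^k),x-x^k\rangle+\beta R(x)+\frac1\delta D_h(x,x^k)+\mu D_R^{p^k}(x,x^k)\Big\},\label{a1}\\
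(\mu+\beta)p^{k+1}&=\mu p^k-\nabla E(x^k)-\frac1\delta\big(\nabla h(x^{k+1})-\nabla h(x^k)\big).\label{a2}
\end{align}
\end{subequations}
The choice $\beta=0$ gives \eqref{LBI}, and $\mu=0$ gives NoLips. Define the \emph{objective} $f:=E+\beta R$ and the \emph{kernel} $g:=h+\delta\mu R$ on $\cC$, and let both be $+\infty$ elsewhere.

\begin{lemma}
If $g$ is supercoercive, then \eqref{alg} is well defined, with $x^k\in\rint\dom h$ and $p^k\in\partial R(x^k)$ for all $k$.
\end{lemma}
\begin{proof}
Step \eqref{a1} minimizes $h+\delta(\mu+\beta)R$ plus a linear function. This sum is lsc, and it is supercoercive because $R$ has an affine minorant. Hence it has a minimizer. Since $x^0\in\dom R\cap\rint\dom h$, the subdifferential sum rule applies. It places every minimizer in $\dom\partial h=\rint\dom h$, where $h$ is strictly convex, so the minimizer is unique. It also shows that \eqref{a2} defines a subgradient of $R$ at $x^{k+1}$.
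\end{proof}

We write
$$y^k:=\nabla h(x^k)+\delta\mu p^k\in\partial g(x^k),\qquad D_k(x):=D_g^{y^k}(x,x^k)\ge D_h(x,x^k),\quad x\in\cC .$$
In this notation \eqref{a2} becomes
\begin{equation}\label{dual}
y^{k+1}=y^k-\delta\big(\nabla E(x^k)+\beta p^{k+1}\big).
\end{equation}

\section{Convergence analysis}\label{se4}

\subsection{Assumptions and basic lemmas}
\begin{assumption}\label{ass}
In the setting of Section \ref{se3}, the following hold.
\begin{itemize}
\item[(i)] The set $\cC$ is closed and $g$ is supercoercive. There are $\nu\in(0,1]$ and $\tau\ge2$ such that on each bounded subset of $\cC$, with constants depending on the subset,
\begin{equation}\label{kernel}
|g(x)-g(x')|\le C\|x-x'\|^\nu,\qquad g(x)+g(x')-2g\Big(\frac{x+x'}2\Big)\ge c\|x-x'\|^\tau .
\end{equation}
\item[(ii)] The loss $E$ is convex, finite on $\dom h$ and differentiable on $\rint\dom h$. It satisfies (\textbf{LC}), and $\delta L<1+\alpha(h)$.
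\item[(iii)] The objective $f$ is continuous on $\cC$, and $\cX:=\argmin_\cC f$ is nonempty.
\end{itemize}
\end{assumption}
Item (i) holds for $h=\frac12\|\cdot\|^2$, for $h=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$, and for the Shannon and von Neumann entropies, with or without an added quadratic. In each case $R$ may be any real-valued convex function plus the indicator of a closed convex set that meets $\rint\dom h$. Item (ii) allows the whole stepsize range of \cite{ZZY}. We put
$$e:=f-\min_\cC f,\qquad \kappa:=\frac{\delta}{1+\alpha(h)-\delta L}.$$

\begin{assumption}\label{tame}
For every $M>0$ there is $\bar r\in(0,1]$ such that the restriction of $e$ to
\begin{equation}\label{K}
K:=\{x\in\cC:\ \|x\|\le M,\ e(x)\le\bar r\}
\end{equation}
is definable in a polynomially bounded o-minimal structure.
\end{assumption}
This holds when $\cC$ and $f$ are semialgebraic. It also holds when $\cC$ is semialgebraic and $f$ extends analytically to a neighborhood of $\cX$. The kernel $g$ need not be definable.

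To identify the limit we use the structure of an inverse problem:
\begin{center}
(\textbf{S})\quad $\beta=0$,\ \ $E(x)=\ell(Ax)$ on $\dom h$ for a linear map $A$,\ \ and $A$ is constant on $\cX$.
\end{center}
The last requirement holds if $\ell$ is strictly convex. It also holds under the growth condition of Theorem \ref{old} when $\hat u\in A\cC$. The \emph{regularized solution} is the unique point
$$\hat x:=\argmin_{x\in\cX}D_0(x)=\argmin_{x\in\cX}\{g(x)-\langle y^0,x\rangle\}.$$
For $y^0=0$ it minimizes $\mu R+\frac1\delta h$ over $\cX$, as in Theorem \ref{old}.

The first lemma is a summed form of the descent inequalities in \cite{BBT,ZZY}.

\begin{lemma}[Descent inequality]\label{descent}
Under items (i) and (ii) of Assumption \ref{ass}, $\{f(x^k)\}$ is nonincreasing. For $j\le k$ and $x\in\cC$,
\begin{equation}\label{fejer}
D_k(x)+\kappa f(x^k)\le D_j(x)+\kappa f(x^j)+\delta(k-j)\big(f(x)-f(x^k)\big).
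\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta:=D_h(x^{k+1},x^k)$. By the definition of $D_k$, followed by \eqref{dual}, \eqref{LC} and the subgradient inequality for $R$,
\begin{align*}
D_{k+1}(x)&=D_k(x)-D_k(x^{k+1})+\langle y^k-y^{k+1},x-x^{k+1}\rangle\\
&\le D_k(x)+\delta\big(f(x)-f(x^{k+1})\big)+(\delta L-1)\Delta .
\end{align*}
Take $x=x^k$ and use $D_{k+1}(x^k)\ge\alpha(h)\Delta$. This gives $\Delta\le\kappa(f(x^k)-f(x^{k+1}))$, and hence monotonicity. Since $\delta L-1\le1$, the last term of the display is at most $\kappa(f(x^k)-f(x^{k+1}))$. Summing and using monotonicity gives \eqref{fejer}.
\end{proof}

\begin{lemma}[Control of the iterates]\label{control}
Let item (i) of Assumption \ref{ass} hold, and let $s,z\in\cC$ and $y\in\partial g(z)$.
\begin{itemize}
\item[(a)] If $D_g^y(s,z)\le C_0$, then $\|z\|$ is bounded in terms of $g$, $s$ and $C_0$.
\item[(b)] If $s$ and $z$ range over a bounded set, then $D_g^y(s,z)\ge c\|s-z\|^\tau$.
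\end{itemize}
\end{lemma}
\begin{proof}
For $\lambda\in(0,1]$ and $z_\lambda:=(1-\lambda)s+\lambda z$, the inequality $D_g^y(z_\lambda,z)\ge0$ can be written as
$$(1-\lambda)g(s)+\lambda g(z)-g(z_\lambda)\le(1-\lambda)D_g^y(s,z).$$
The choice $\lambda=1/2$ gives (b). For (a), suppose that $\|z-s\|\ge1$ and take $\lambda=1/\|z-s\|$. Then $\|z_\lambda-s\|=1$, so $g(z_\lambda)$ is bounded. Thus $g(z)/\|z-s\|$ is bounded above, and supercoercivity bounds $\|z\|$.
\end{proof}

The next observation is the usual one behind implicit bias results; see \cite{GLSS,MP}.

\begin{lemma}[Selection]\label{select}
Under (\textbf{S}), $y^k-y^0$ is orthogonal to $\ker A$, and $D_k-D_0$ is constant on $\cX$. If $x^*\in\cX$ and $D_k(x^*)\to0$, then $x^*$ minimizes $D_0$ over $\cX$.
\end{lemma}
\begin{proof}
Each $\nabla E(x^k)$ is orthogonal to $\ker A$, so \eqref{dual} gives the first two claims. For $x\in\cX$ they imply $D_0(x)-D_0(x^*)=D_k(x)-D_k(x^*)\ge-D_k(x^*)\to0$.
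\end{proof}

Under the hypotheses of Theorem \ref{old}, the proof of \cite[Lemma 4.4]{ZZY} supplies such a point $x^*$. So Lemma \ref{select} already removes the boundary alternative from that theorem when $\hat u\in A\cC$. The real work is to prove $D_k(x^*)\to0$ without \eqref{B}, and with a rate.

\subsection{Convergence at a polynomial rate}
We begin with two geometric lemmas that do not involve the algorithm. For a compact convex set $K$ and a function $e$ on $K$, let
$$B(s,\rho,r):=\{x\in K:\ \|x-s\|\le\rho,\ e(x)\le r\}.$$

\begin{lemma}[Uniform contraction of sublevel sets]\label{contract}
Let $e:K\to[0,\infty)$ be continuous, convex, and definable in a polynomially bounded structure, with nonempty zero set $Z$. Let $V:=\spn(Z-Z)$, let $\pi$ be the orthogonal projection onto $V^\perp$, and put
$$Q(s,\rho,r):=\pi\big(B(s,\rho,r)-B(s,\rho,r)\big).$$
There are an integer $\Lambda\ge2$ and numbers $a>0$ and $\rho_0\in(0,1]$ such that
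\begin{equation}\label{incl}
Q(s,\rho,r/\Lambda)\subset\tfrac13\,Q(s,\rho,r)
\end{equation}
for all $s\in Z$, $0<\rho\le\rho_0$ and $0<r<\rho^a$.
\end{lemma}
\begin{proof}
For $s\in Z$ and $\rho,r>0$, the set $B(s,\rho,r)$ contains $s+\lambda(K-s)$ for some $\lambda>0$. Hence every $Q(s,\rho,r)$ is a symmetric convex body in the same space $W:=\pi\spn(K-K)$. We may assume that $d:=\dim W\ge1$. Identify $W$ with $\RR^d$, let $U$ be the unit $\ell_1$ ball, and use the corresponding operator norm for matrices.

Take $\theta$ from (D3). Let $\mathcal T$ be the compact set of $d\times d$ matrices with entries in $[-1,1]$ and spectral radius at most $2^{-\theta}$. Their resolvents are uniformly bounded on the circle of radius $2^{-\theta/2}$. By Cauchy's integral formula, there is therefore an integer $m\ge1$ such that
\begin{equation}\label{power}
\|T^m\|<\frac1{12d}\qquad\text{for all }T\in\mathcal T .
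\end{equation}
Set $\Lambda:=2^m$.

First fix $s$ and $\rho$, and write $Q_r:=Q(s,\rho,r)$. By (D1), we can choose definably a matrix $P(r)$ that maximizes $|\det|$ among the matrices with columns in $Q_r$. By Cramer's rule, $P(r)^{-1}Q_r\subset[-1,1]^d$. Consequently
\begin{equation}\label{auer}
P(r)U\subset Q_r\subset d\,P(r)U .
\end{equation}
Since $Q_{r/2}\subset Q_r$, the invertible matrix $T(r):=P(r)^{-1}P(r/2)$ has entries in $[-1,1]$. By (D2), it has a limit $T$ as $r\to0$.

We have $\|\pi(x-x')\|\le\dist(x,Z)+\dist(x',Z)$, so (D3) gives $\|P(r)\|\le Cr^\theta$. Thus
$$\|T(1)T(2^{-1})\cdots T(2^{1-j})\|=\|P(1)^{-1}P(2^{-j})\|=O(2^{-\theta j}),$$
and Lemma \ref{perron} shows that $T\in\mathcal T$. Moreover, $P(r)^{-1}P(r/\Lambda)=T(r)T(r/2)\cdots T(2^{1-m}r)$ tends to $T^m$. From \eqref{power} and \eqref{auer} we obtain
\begin{equation}\label{twelve}
Q(s,\rho,r/\Lambda)\subset\tfrac1{12}\,Q(s,\rho,r)
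\end{equation}
for all $r$ below a threshold that depends on $s$ and $\rho$.

Next we remove the dependence on $s$. If $s,s'\in Z$ and $\|s-s'\|\le\rho$, then $x\mapsto(x+s')/2$ maps $B(s,\rho,r)$ into $B(s',\rho,r)$. Hence $Q(s,\rho,r)\subset2Q(s',\rho,r)$ for every $r$, and likewise with $s$ and $s'$ exchanged. Apply \eqref{twelve} at the points of a finite $\rho$-net of $Z$. At the cost of a factor $4$, we obtain \eqref{incl} for all $s\in Z$ and all $r$ below a threshold that depends only on $\rho$. In other words,
$$r^*(\rho):=\sup\{t\in(0,1]:\ \eqref{incl}\text{ holds for all }s\in Z\text{ and }0<r<t\}$$
is positive. It is also definable. Polynomial boundedness, applied to $t\mapsto1/r^*(1/t)$, gives $a>0$ with $r^*(\rho)\ge\rho^a$ for all small $\rho$.
\end{proof}

The second lemma says that relative decreases at arbitrary points force the minimum of a convex function to decay. Its use of volume is in the spirit of cutting plane methods.

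\begin{lemma}[Decrease at moving points]\label{volume}
Let $Z$ be a nonempty compact convex set of dimension $d$, and let $\varepsilon\in(0,1)$. Let $\Psi_0,\Psi_1,\dots$ be a finite or infinite sequence of positive continuous convex functions on $Z$. Suppose that for each $n\ge1$ the function $\Psi_{n-1}-\Psi_n$ is affine and nonnegative, and that $\Psi_n(s_n)\le(1-\varepsilon)\Psi_{n-1}(s_n)$ at some $s_n\in Z$. Then
$$\min_Z\Psi_n\le\big(1+2^{-3d-4}\varepsilon\big)^{-n/(d+1)}\max_Z\Psi_0 .$$
\end{lemma}
\begin{proof}
The case $d=0$ is clear. Otherwise let $|\cdot|$ denote volume in the affine hull of $Z$, and put $J_n:=\int_Z\Psi_n^{-d-1}$. Fix $n\ge1$. Let $\Psi_{n-1}$ attain its minimum $\eta$ at $z$, and let $U:=\{\Psi_{n-1}\le2\eta\}$. By convexity,
\begin{equation}\label{dil}
\{\Psi_{n-1}\le t\eta\}\subset z+t(U-z),\qquad t\ge1 .
\end{equation}
Splitting $Z$ into the sets $\{2^j\eta\le\Psi_{n-1}<2^{j+1}\eta\}$ gives
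$$J_{n-1}\le\sum_{j\ge0}(2^j\eta)^{-d-1}2^{(j+1)d}|U|=2^{d+1}\eta^{-d-1}|U| .$$
Let $\Delta:=\Psi_{n-1}-\Psi_n$, $\lambda:=\eta/\Psi_{n-1}(s_n)$ and $z':=z+\lambda(s_n-z)$. Then $z'\in U$ by \eqref{dil}. Since $\Delta$ is affine and nonnegative, $\Delta(z')\ge\lambda\Delta(s_n)\ge\varepsilon\eta$. For the same reason, $\Delta\ge\varepsilon\eta/2$ on $U':=(U+z')/2\subset U$. Therefore
$$J_n-J_{n-1}\ge\int_{U'}\Delta\,\Psi_{n-1}^{-d-2}\ge2^{-d}|U|\,\frac{\varepsilon\eta}2\,(2\eta)^{-d-2}\ge2^{-3d-4}\varepsilon J_{n-1}.$$
The claim follows because $J_0\ge|Z|(\max\Psi_0)^{-d-1}$ and $J_n\le|Z|(\min\Psi_n)^{-d-1}$.
\end{proof}

We now combine the two lemmas. The statement is kept abstract so that it also applies to noisy data.

\begin{lemma}[Key estimate]\label{key}
Let Assumptions \ref{ass} and \ref{tame} hold. Fix $M>\dist(0,\cX)$ and put $Z:=\{x\in\cX:\|x\|\le M\}$. There are $C,\gamma_0>0$ with the following property. Let $N\le\infty$. For the integers $0\le k\le N$, let points $z^k\in\cC$ with $\|z^k\|\le M$ and functions $H_k:\cC\to[0,\infty)$ satisfy:
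\begin{itemize}
\item[(F1)] $H_k-g$ is affine, and $H_0\le D_0+M$;
\item[(F2)] $H_k(x)\le H_j(x)+\delta(k-j)(e(x)-e(z^k))$ whenever $j\le k$, $x\in\cC$ and $e(x)\le1$;
\item[(F3)] $H_k(z^k)\le M/k$ for $k\ge1$.
\end{itemize}
Then $\min_ZH_k\le Ck^{-\gamma_0}$ for $1\le k\le N$, and $|H_k(s)-H_k(s')|\le C\|s-s'\|^\nu$ for $s,s'\in Z$.
\end{lemma}
\begin{proof}
Take $K$ from \eqref{K}; the zero set of $e$ on $K$ is $Z$. Take $\theta$ from (D3), and $V,\Lambda,a,\rho_0$ from Lemma \ref{contract}. No constant below depends on $N$ or on the sequences $\{z^k\}$ and $\{H_k\}$. By (F1) and (F2), the functions $H_k$ are uniformly bounded on $Z$ and nonincreasing in $k$ there, and $e(z^k)\le C/k$.

\emph{Step 1: oscillation on sublevel sets.} Let $\xi_j$ be a slope of the affine function $H_j-g$. Then $\langle\xi_j,\cdot\rangle$ is uniformly bounded on $Z-Z$, which is a neighborhood of $0$ in $V$. Hence
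\begin{equation}\label{slope}
|\langle\xi_j,v\rangle|\le C\|v\|,\qquad v\in V .
\end{equation}
Together with \eqref{kernel}, this proves the H\"older estimate on $Z$.

Let $s\in Z$, $\rho\le\rho_0$, $r<\rho^a$ and $x,x'\in B(s,\rho,r/\Lambda)$. By \eqref{incl}, we have $x-x'=\frac13(b-b')+v$ with $b,b'\in B(s,\rho,r)$ and $v\in V$. Necessarily $\|v\|\le3\rho$. The function $g$ varies by at most $C\rho^\nu$ on $B(s,\rho,r)$. Using \eqref{slope} and $H_j\ge0$, we get
\begin{equation}\label{osc}
|H_j(x)-H_j(x')|\le\tfrac13|H_j(b)-H_j(b')|+C\rho^\nu\le\tfrac13\max_{B(s,\rho,r)}H_j+C\rho^\nu .
\end{equation}

\emph{Step 2: a recursion backward in time.} Write $F_n:=H_{\Lambda^n}$ and $\sigma:=\min\{\theta/2,1/(4a)\}$. Fix $k=\Lambda^n\le N$, let $s$ be the projection of $z^k$ onto $Z$, and put
$$\rho:=k^{-\sigma},\qquad t:=ke(z^k)+\frac1k,\qquad I:=\lfloor n/2\rfloor,\qquad r_i:=\frac{\Lambda^{i+1}t}{k}\quad(0\le i\le I).$$
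Then $t\le C$ and $r_i\le Ck^{-1/2}$, whereas $\rho^a\ge k^{-1/4}$. For large $k$ we also have $z^k\in K$, and hence $\|z^k-s\|\le Ck^{-\theta}$. So there is a constant integer $n_0\ge1$ such that, for $n>n_0$,
$$\rho\le\rho_0,\qquad r_i<\rho^a\quad(0\le i\le I),\qquad z^k\in B(s,\rho,r_0/\Lambda).$$

Let $w_i$ be the maximum of $F_{n-i}$ on $B(s,\rho,r_i)$. By (F3) and \eqref{osc}, applied to the points $s$ and $z^k$,
$$F_n(s)\le M/k+\tfrac13w_0+C\rho^\nu .$$
Note that $\Lambda^{n-i}r_i=\Lambda t$ and $r_i=r_{i+1}/\Lambda$. For $0\le i<I$, we apply (F2) and then \eqref{osc} to obtain
$$w_i\le\max_{B(s,\rho,r_i)}F_{n-i-1}+\delta\Lambda t\le F_{n-i-1}(s)+\tfrac13w_{i+1}+C\rho^\nu+\delta\Lambda t .$$
Finally, (F2) gives $w_I\le\max_KH_0+\delta\Lambda t\le C$. Chaining these inequalities yields
\begin{equation}\label{memory}
F_n(s)\le\sum_{i=1}^I3^{-i}F_{n-i}(s)+Cke(z^k)+Cq^n,\qquad q:=\max\{3^{-1/2},\Lambda^{-\sigma\nu}\}<1 .
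\end{equation}

\emph{Step 3: averaging.} Set $F_j:=F_0$ for $j<0$, and define
$$G_n:=\tfrac23\sum_{i\ge0}3^{-i}F_{n-i}=\tfrac23F_n+\tfrac13G_{n-1}.$$
The weights sum to one, so $G_n-g$ is affine. On $Z$ we have $F_n\le G_n\le G_{n-1}$. The sum in \eqref{memory} is at most $\frac12G_{n-1}(s)$. Also, (F2) with $j=k/\Lambda$ gives
$$\tfrac\delta2\,ke(z^k)\le F_{n-1}(s)-F_n(s)\le G_{n-1}(s)-F_n(s).$$
Thus, for some constant $C_1$,
$$F_n(s)\le\tfrac12G_{n-1}(s)+C_1\big(G_{n-1}(s)-F_n(s)\big)+C_1q^n .$$
Solving for $F_n(s)$ and inserting the result into $G_n$, we find
$$G_n(s)\le(1-c_1)G_{n-1}(s)+q^n,\qquad c_1:=\frac1{3(1+C_1)} .$$
The functions $\Psi_n:=G_n+\frac{2q}{1-q}q^n$ therefore satisfy $\Psi_n(s)\le(1-\varepsilon)\Psi_{n-1}(s)$, with $\varepsilon:=\min\{c_1,(1-q)/2\}$. Lemma \ref{volume} applies to $\{\Psi_n\}_{n\ge n_0}$ and gives $\min_ZF_n\le C\Lambda^{-\gamma_0n}$ for some $\gamma_0>0$. The bound extends to all $1\le k\le N$, because $H_k$ is bounded and nonincreasing in $k$ on $Z$.
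\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{ass} and \ref{tame} hold, and let $\{x^k\}$ be generated by \eqref{alg}. There are $x^*\in\cX$ and $\gamma>0$ such that
$$\|x^k-x^*\|=O(k^{-\gamma}),\qquad D_g^{y^k}(x^*,x^k)=O(k^{-\gamma}),\qquad f(x^k)-f(x^*)=O(k^{-1-\gamma}).$$
If (\textbf{S}) holds, then $x^*=\hat x$, whether or not $\hat x$ lies on the boundary of $\cC$.
\end{theorem}
\begin{proof}
Put $z^k:=x^k$ and $H_k:=D_k+\kappa e(x^k)$. Lemma \ref{descent} gives (F2). For a fixed $\bar s\in\cX$, it follows that $D_k(\bar s)+\delta ke(x^k)\le H_0(\bar s)$. So $\{x^k\}$ is bounded by Lemma \ref{control}(a), and $H_k(x^k)=\kappa e(x^k)=O(1/k)$. Hence Lemma \ref{key} applies for a large $M$, and it provides $s^k\in Z$ with $H_k(s^k)\le Ck^{-\gamma_0}$.

For $j\ge k$, Lemma \ref{control}(b) and (F2) give
$$c\|x^j-s^k\|^\tau\le H_j(s^k)\le H_k(s^k)\le Ck^{-\gamma_0}.$$
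Thus $\{x^k\}$ is a Cauchy sequence, and its limit $x^*$ satisfies $\|x^k-x^*\|+\|s^k-x^*\|\le Ck^{-\gamma_0/\tau}$. In particular $x^*\in Z$. With $\gamma:=\gamma_0\nu/\tau$, the H\"older estimate in Lemma \ref{key} gives
$$D_k(x^*)\le H_k(s^k)+C\|s^k-x^*\|^\nu\le Ck^{-\gamma}.$$
By (F2) we also have $\delta ke(x^{2k})\le H_k(s^k)$. Since $\{e(x^k)\}$ is nonincreasing, this is the rate for the values. The last claim follows from Lemma \ref{select}.
\end{proof}

On polyhedral domains, a direct argument gives an explicit exponent. It uses the reflection property of polyhedra, as in \cite[Lemma 4]{Pauwels}.

\begin{theorem}\label{poly}
Let Assumption \ref{ass} and (\textbf{S}) hold, and let $\cC$ be polyhedral. Suppose that $\|Ax-A\hat x\|\le Ce(x)^\theta$ on bounded subsets of $\cC$, where $0<\nu\theta<1$. Then
$$\|x^k-\hat x\|^\tau+D_k(\hat x)=O\big(k^{-\nu\theta/(1-\nu\theta)}\big).$$
\end{theorem}
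\begin{proof}
As above, $\{x^k\}$ is bounded and $e_k:=e(x^k)\to0$. Since $A\cC$ is a polyhedron and $Ax^k\to A\hat x$, we have $2Ax^k-A\hat x\in A\cC$ for large $k$. Hoffman's bound \cite{Hoffman} states that $\dist(x,\cC\cap A^{-1}u)\le C\|Ax-u\|$ for all $x\in\cC$ and $u\in A\cC$. It provides $s,s'\in\cC$ within distance $Ce_k^\theta$ of $x^k$ such that $As=A\hat x$ and $As'=2Ax^k-A\hat x$. Then $s\in\cX$ and $s+s'-2x^k\in\ker A$. By Lemma \ref{select},
$$D_k(\hat x)\le D_k(s)+D_k(s')=g(s)+g(s')-2g(x^k)-\langle y^0,s+s'-2x^k\rangle\le Ce_k^{\nu\theta}.$$
By \eqref{fejer}, the sequence $d_k:=D_k(\hat x)+\kappa e_k$ is nonincreasing and $\delta ke_{2k}\le d_k$. Hence $d_{2k}\le C(d_k/k)^{\nu\theta}$ for large $k$. The numbers $b_k:=k^{\nu\theta/(1-\nu\theta)}d_k$ therefore satisfy $b_{2k}\le Cb_k^{\nu\theta}$, so they are bounded along the powers of two. Monotonicity of $\{d_k\}$ and Lemma \ref{control}(b) give the result.
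\end{proof}

\subsection{Slow convergence and wrong limits}\label{sub:ex}
Let $\EE=\Sy^2$ be the space of symmetric $2\times2$ matrices with the Frobenius norm. Take $R=0$, $\beta=0$, and the matrix analogue of the entropy used in \cite[Section 5.1]{ZZY}:
\begin{equation}\label{vn}
h(X):=\tr(X\log X-X)+\tfrac12\|X\|^2,\quad X\succeq0,\qquad\nabla h(X)=\log X+X .
\end{equation}
The measurement map is $AX:=(X_{12},X_{22})$.

For an integer $m\ge2$ let $\omega(s):=(1+s/m)^{-2m}$, and for $m=\infty$ let $\omega(s):=e^{-2s}$, where $s\ge0$. Put $\chi(z):=z^2\omega(z^{-2})$, with $\chi(0):=0$, and define
$$\ell_m(u,v):=\Phi(u,v)+\chi(u)+\chi(v),\qquad
\Phi(u,v):=\begin{cases}v^2\omega(u/v),&u,v>0,\\ \max\{v-u,0\}^2,&\text{otherwise.}\end{cases}$$

We check that $E:=\ell_m\circ A$ is admissible. On the open quadrant, $\Phi$ is the square of the perspective of the positive convex function $\sqrt\omega$, so it is convex there. With $s=u/v$, its gradient is $v\,(\omega',\,2\omega-s\omega')$. Its second derivatives $\omega''$, $\omega'-s\omega''$ and $2\omega-2s\omega'+s^2\omega''$ are bounded. Since $\omega(0)=1$ and $\omega'(0)=-2$, the two pieces of $\Phi$ join in a $C^1$ manner. Off three rays, $\Phi$ has a bounded positive semidefinite Hessian. Hence $\Phi$ is convex with Lipschitz gradient.

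Next, for $z\ne0$ and $s=z^{-2}$, the quantity $\chi''(z)=2\omega-2s\omega'+4s^2\omega''$ is positive and bounded. So $\ell_m$ is strictly convex, has Lipschitz gradient, and has the unique minimizer $0$. As $h$ is strongly convex, (\textbf{LC}) holds. Thus Assumption \ref{ass} and (\textbf{S}) hold for any $\delta<(1+\alpha(h))/L$, and $\cX=\{\diag(w,0):w\ge0\}$.

We start from the point $X^0$ given by
\begin{equation}\label{init}
\nabla h(X^0)=Y(a_0),\qquad Y(a):=\begin{pmatrix}1&a\\a&2-a^2\end{pmatrix},\qquad a_0\ge1 .
\end{equation}
The matrix $Y(a)$ has eigenvalues $2$ and $1-a^2$. Its $(1,1)$ entry is $1$, so the regularized solution is $\hat X=\diag(1,0)$.

\begin{theorem}\label{lower}
Fix $m$ and $\delta$ as above, and let $a_0$ be sufficiently large.
\begin{itemize}
\item[(a)] If $m<\infty$, then $E$ is semialgebraic and $\dist(X,\cX)\le CE(X)^{1/(4m+2)}$ on bounded subsets of $\cC$. Nevertheless, $\|X^k-\hat X\|\ge ck^{-3/m^2}$ for all $k\ge1$.
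\item[(b)] If $m=\infty$, then $X^k\to\diag(w,0)$ for some $w\ge5/4$. In particular, the limit is not $\hat X$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Y^k:=\nabla h(X^k)$, $a_k:=Y^k_{12}$ and $(u,v):=AX^k$. Write $\ell_u,\ell_v$ for the partial derivatives of $\ell_m$ at $(u,v)$. Then
$$Y^{k+1}=Y^k-\delta\begin{pmatrix}0&\ell_u/2\\\ell_u/2&\ell_v\end{pmatrix}.$$
So $Y^k_{11}=1$ for all $k$, and a direct computation gives
\begin{equation}\label{Dex}
D_k(\hat X)=\tr X^k+\tfrac12\|X^k\|^2-\tfrac32 .
\end{equation}
Let $1+\xi_k$ be the largest eigenvalue of $Y^k$, so that $\xi_0=1$. The matrix $X^0$ is bounded independently of $a_0$. By \eqref{fejer} and \eqref{Dex}, there is therefore a constant $M$, independent of $k$ and $a_0$, with $\|X^k\|\le M$ and $\xi_k\le M$.

Suppose that $a_k\ge a_0$. Then $\xi_k>0$, and we put $t:=\xi_k/a_k\le M/a_0$. The top eigenvector of $Y^k$ is $(1,t)$. Since $\det(Y^k-I)=-a_k^2$, the other eigenvalue is $1-a_k/t$. The eigenvalues of $X^k$ thus satisfy $1\le\lambda_+\le M$ and $0<\lambda_-\le e^{1-1/t}$, and
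\begin{equation}\label{uv}
u=\frac{(\lambda_+-\lambda_-)t}{1+t^2},\qquad v=\frac{\lambda_+t^2+\lambda_-}{1+t^2}.
\end{equation}
For large $a_0$, it follows that $t/2\le u\le Mt$ and $t\le v/u\le2t\le1$.

The terms with $\chi$ are negligible in this region. Indeed, $0<\chi'(v)\le\chi'(u)=o(\Phi(u,v))$ uniformly as $t\to0$. For $m<\infty$, this holds because $\chi'(u)=O(t^{4m+1})$ and $\Phi\ge ct^{2m+4}$. For $m=\infty$, it holds because $\chi'(u)=O(t^{-1}e^{-2/(Mt)^2})$ and $\Phi\ge ct^4e^{-2/t}$. With the convention $1/\infty=0$, we also have the exact identities
$$u\Phi_u+v\Phi_v=2\Phi=(v+u/m)(-\Phi_u).$$
Hence, for large $a_0$,
\begin{equation}\label{angle}
0<-\ell_u\le-\Phi_u\le2v,\qquad 0<u\ell_u+v\ell_v\le2(v+u/m)(-\ell_u).
\end{equation}
In particular $\ell_v>0$, and $\Delta_k:=a_{k+1}-a_k=-\delta\ell_u/2$ lies in $(0,1]$. By induction, all these estimates hold for every $k$.

Now test $Y^{k+1}$ on the vector $(1,t)$. Using $t\le v/u\le2t$ and \eqref{angle}, we obtain
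$$\xi_k-\xi_{k+1}\le\frac{\delta t(\ell_u+t\ell_v)}{1+t^2}\le\frac{\delta t}{u}(u\ell_u+v\ell_v)\le4t\Big(2t+\frac1m\Big)\Delta_k .$$
Therefore $\xi_{k+1}\ge\xi_k(1-4\eta(a_k)\Delta_k)$, where $\eta(a):=2M/a^2+1/(ma)$. For large $a_0$, this implies $\log(\xi_{k+1}/\xi_k)\ge-6\int_{a_k}^{a_{k+1}}\eta$. Summing gives
$$\xi_k\ge e^{-12M/a_0}(a_0/a_k)^{6/m}\ge\tfrac12(a_0/a_k)^{6/m}.$$
Since $1+\xi_k=\lambda_++\log\lambda_+\le2\lambda_+-1$, we arrive at
\begin{equation}\label{low}
\|X^k-\hat X\|\ge\lambda_+-1\ge\tfrac14(a_0/a_k)^{6/m}.
\end{equation}

Let $m<\infty$. The error bound holds because $\chi(z)\ge c|z|^{4m+2}$ on bounded sets and $\dist(X,\cX)^2=2X_{12}^2+X_{22}^2$ on $\cC$. Moreover, $\Delta_k\le-\delta\Phi_u/2\le Ct^{2m+3}\le Ca_k^{-2m-3}$. So the increments of $a_k^{2m+4}$ are bounded, and $a_k=O(k^{1/(2m+4)})$. With \eqref{low}, this proves (a).

Let $m=\infty$. By \eqref{fejer}, $E(X^k)\to0$ and $D_k(\hat X)$ converges. Hence $AX^k\to0$, and \eqref{Dex} shows that $X^k_{11}$ has a limit $w$. By \eqref{low}, $w\ge5/4$.
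\end{proof}

In (a), the error bound exponent is $\theta=1/(4m+2)$, while the rate exponent is at most $3/m^2\le75\theta^2$. So Theorem \ref{poly} does not extend to the semidefinite cone. Part (b) shows that \eqref{B} cannot simply be deleted from a theorem that identifies boundary limits. It also determines the scope of Theorem \ref{main} among o-minimal structures.

\begin{corollary}\label{dich}
Fix an o-minimal structure. Consider all instances of \eqref{alg} that satisfy Assumption \ref{ass} and (\textbf{S}) and for which $E|_\cC$ is definable. The following are equivalent:
\begin{itemize}
\item[(1)] the structure is polynomially bounded;
\item[(2)] in every instance, $\|x^k-\hat x\|=O(k^{-\gamma})$ for some $\gamma>0$;
\item[(3)] in every instance, $x^k\to\hat x$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{main} shows that (1) implies (2), and (2) implies (3). If (1) fails, then $\ell_\infty$ is definable by (D4), so (3) fails by Theorem \ref{lower}(b).
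\end{proof}

\section{Application to inverse problems}\label{se5}

\subsection{Exact data: nonnegative and semidefinite inverse problems}
The convex example in \cite[Section 5.1]{ZZY} has $\cC=\RR^n_+$ and $R=\|\cdot\|_1$, and $h$ is the Shannon entropy plus a quadratic. Its loss $\ell$ is a Kullback--Leibler divergence plus a positive multiple of $\|u-b\|^2$, so it is strongly convex. Theorem \ref{poly} applies with $\theta=1/2$, $\tau=2$ and any $\nu<1$. It gives $\|x^k-\hat x\|^2=O(k^{-\gamma})$ for every $\gamma<1$. This includes solutions $\hat x$ with zero entries, which Theorem \ref{old} does not identify.

For semidefinite problems, let $\EE=\Sy^n$ and $\cC=\Sy^n_+$. One choice is $h$ as in \eqref{vn}, with the nuclear norm as $R$. Another is $h=\frac12\|\cdot\|^2$, with $R$ equal to the trace plus the indicator of $\Sy^n_+$. Let $\beta=0$ and $E(X)=\varphi(AX-b)$, where $\varphi\ge0$ is convex and semialgebraic, has Lipschitz gradient, and vanishes exactly at $0$. Least squares, asymmetric least squares and the Huber loss are of this kind. If $b\in A\Sy^n_+$, then $\cX=\{X\succeq0:AX=b\}$, and Theorem \ref{main} gives the following.

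\begin{corollary}\label{sdp}
For either choice of $(h,R)$, every linear map $A$, every $b\in A\Sy^n_+$ and every $\delta<(1+\alpha(h))/L$, we have $\|X^k-\hat X\|=O(k^{-\gamma})$ for some $\gamma>0$. The system $AX=b$ need not have a positive definite solution.
\end{corollary}

\subsection{Noisy data: early stopping}
With noisy data, running the method to convergence can be harmful. Take $h$, $A$ and $X^0$ from Section \ref{sub:ex}, and let $E(X)=\frac12\|AX-b\|^2$. For $b=0$ the limit is $\hat X=\diag(1,0)$. Now let $\nabla h(X_a)=Y(a)$ and $b=AX_a$. The limit for these data is $X_a$, because $Y(a)-Y(a_0)$ is orthogonal to $\ker A$. By \eqref{uv} with $t=1/a$, we have $AX_a\to0$ as $a\to\infty$. Yet the largest eigenvalue of $X_a$ is at least $3/2$. This is an instance of the discontinuity of maximum-entropy inference found by Weis and Knauf \cite{WK}. Early stopping restores H\"older stability.

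\begin{theorem}\label{noise}
Let Assumptions \ref{ass} and \ref{tame} and condition (\textbf{S}) hold. There are $C,\gamma>0$ with the following property. Let $0<\epsilon\le1/2$. Let $\tilde E=\tilde\ell\circ A$ satisfy item (ii) of Assumption \ref{ass} with the same $L$, and suppose that
\begin{equation}\label{pert}
|\tilde E(x)-E(x)|\le\epsilon\,(1+e(x)),\qquad x\in\cC .
\end{equation}
Then the iterates $\tilde x^k$ for $\tilde E$, started from $(x^0,p^0)$, satisfy
$$\|\tilde x^k-\hat x\|\le Ck^{-\gamma},\qquad1\le k\le N:=\lfloor\epsilon^{-1/2}\rfloor .$$
In particular, $\|\tilde x^N-\hat x\|=O(\epsilon^{\gamma/2})$.
\end{theorem}
\begin{proof}
No constant in this proof depends on $\epsilon$ or $\tilde E$. Put $\tilde e:=\tilde E-\min_\cC E$. By \eqref{pert}, we have $\tilde e\ge-\epsilon$ and $e\le2\tilde e+1$. Lemma \ref{descent} applies to $\tilde E$ and gives $\tilde e(\tilde x^k)\le\tilde e(x^0)\le C$. So there is a constant $c_0$ such that $|\tilde e-e|\le c_0\epsilon$ at every $\tilde x^k$ and on $\{e\le1\}$.

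Let $\tilde D_k$ be the Bregman distances of the perturbed run, and set
$$H_k:=\tilde D_k+\kappa\big(\tilde e(\tilde x^k)+\epsilon\big)+2c_0\delta\epsilon(N-k)\ge0,\qquad0\le k\le N .$$
Then $H_0\le D_0+C$, and \eqref{fejer} gives (F2) with $z^k=\tilde x^k$. Taking $x=\hat x$ and $j=0$ in (F2) shows that $\tilde D_k(\hat x)\le C$ and $e(\tilde x^k)\le C/k$. Hence $\|\tilde x^k\|\le C$ by Lemma \ref{control}(a). Since $\epsilon N\le1/k$, we also have $H_k(\tilde x^k)\le C/k$.

Lemma \ref{key} now gives $\min_\cX\tilde D_k\le Ck^{-\gamma_0}$. As in Lemma \ref{select}, $\tilde D_k-D_0$ is constant on $\cX$, so this minimum is attained at $\hat x$. Lemma \ref{control}(b) gives the claim with $\gamma=\gamma_0/\tau$.
\end{proof}

The losses in Corollary \ref{sdp} satisfy $\|\nabla\varphi\|^2\le C\varphi$. Replacing $b$ by nearby data $\tilde b$ therefore gives \eqref{pert} with $\epsilon=C\|\tilde b-b\|$. The noisy system $AX=\tilde b$ need not have any semidefinite solution.

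\section{Concluding remarks}\label{se6}
For convex semialgebraic inverse problems, LBreI approaches the regularized solution at a polynomial rate, even when that solution lies on a curved boundary and the dual variables diverge. The proof of the rate uses the algorithm only through (F1)--(F3), so it applies to other Bregman methods that obey the same inequalities.

The exponent in Theorem \ref{main} is not explicit. Theorem \ref{lower} shows that the formula valid on polyhedra is false in general, and we do not know the sharp exponent on the semidefinite cone. We have not treated kernels that are infinite on the boundary, such as Burg's entropy, or the nonconvex theorem of \cite{ZZY}.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{lemma}{0}
The following is a weak form of the classical Poincar\'e--Perron theorem.

\begin{lemma}\label{perron}
Let $T_j$ be invertible real $d\times d$ matrices converging to $T$. If $\|T_0T_1\cdots T_{j-1}\|=O(q^j)$ for some $q>0$, then the spectral radius of $T$ is at most $q$.
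\end{lemma}
\begin{proof}
After transposing, we may assume that $\|T_{j-1}\cdots T_0\|=O(q^j)$. Suppose that the spectral radius exceeds $q$. Choose $q'$ strictly between the two numbers and different from the moduli of all eigenvalues. Write $\RR^d=W_+\oplus W_-$, where $W_+\ne\{0\}$ and $W_-$ are the invariant subspaces of $T$ for the eigenvalues of modulus above and below $q'$.

There are norms on $W_\pm$ and a number $\eta>0$ such that $\|Tw\|\ge(q'+\eta)\|w\|$ on $W_+$ and $\|Tw\|\le(q'-\eta)\|w\|$ on $W_-$. Give $\RR^d$ the norm $\max\{\|w_+\|,\|w_-\|\}$, and choose $J$ with $\|T_j-T\|\le\eta$ for $j\ge J$. If $\|w_-\|\le\|w_+\|$ and $j\ge J$, then
$$\|(T_jw)_-\|\le q'\|w\|\le\|(T_jw)_+\| .$$
By induction, $\|T_{j-1}\cdots T_J\|\ge(q')^{j-J}$. Since $T_{J-1}\cdots T_0$ is invertible, this contradicts the hypothesis.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, On the rate of convergence of Bregman proximal methods in constrained variational inequalities, arXiv:2211.08043.
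\bibitem{BBT} H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017).
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, Math. Program. 165 (2017).
\bibitem{COS} J.-F. Cai, S. Osher and Z. Shen, Convergence of the linearized Bregman iteration for $\ell_1$-norm minimization, Math. Comp. 78 (2009).
\bibitem{CFS} H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.
\bibitem{CS} H. Chen and A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035.
\bibitem{DDZ} Y.-H. Dai, K. Deng and H. Zhang, A cut-and-project perspective for linearized Bregman iterations, arXiv:2404.09776.
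\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996).
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry and N. Srebro, Characterizing implicit bias in terms of optimization geometry, arXiv:1802.08246.
\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).
\bibitem{Jin} Q. Jin, Convergence rates of a dual gradient method for constrained linear ill-posed problems, Numer. Math. 151 (2022).
\bibitem{LY} M.-J. Lai and W. Yin, Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm, SIAM J. Imaging Sci. 6 (2013).
\bibitem{LFN} H. Lu, R. M. Freund and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, SIAM J. Optim. 28 (2018).
\bibitem{MP} Y. Malitsky and A. Posch, Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias, arXiv:2505.02614.
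\bibitem{Miller} C. Miller, Exponentiation is hard to avoid, Proc. Amer. Math. Soc. 122 (1994).
\bibitem{Osher} S. Osher, M. Burger, D. Goldfarb, J. Xu and W. Yin, An iterative regularization method for total variation-based image restoration, Multiscale Model. Simul. 4 (2005).
\bibitem{Pauwels} E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689.
\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{WK} S. Weis and A. Knauf, Entropy distance: new quantum phenomena, arXiv:1007.5464.
\bibitem{WR} F. Wu and P. Rebeschini, Implicit regularization in matrix sensing via mirror descent, arXiv:2105.13831.
\bibitem{Yin} W. Yin, Analysis and generalizations of the linearized Bregman method, SIAM J. Imaging Sci. 3 (2010).
\bibitem{YOGD} W. Yin, S. Osher, D. Goldfarb and J. Darbon, Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing, SIAM J. Imaging Sci. 1 (2008).
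\bibitem{ZZY} H. Zhang, L. Zhang and H.-X. Yang, Revisiting linearized Bregman iterations under Lipschitz-like convexity condition, arXiv:2203.02109.
\end{thebibliography}

\end{document}
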